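# Exact Average Consensus over Unreliable Directed Networks with Limited Feedback and Memory: Lower Bound and Time Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio consensus stays exact under packet drops if each receiver keeps running sums for every in-neighbor, or acknowledges every packet separately as in Hybrid Automatic Repeat reQuest (HARQ) ratio consensus. We ask how fast any algorithm can average when each node keeps $s$ bits between slots and emits $b$ feedback bits per slot in total. Initial values are $L$-bit integers, decoding errors are independent, and feedback may depend on decoding outcomes but not on data. For every strongly connected digraph on $n$ nodes, we define a load-balancing parameter $\Phi_{s+b}$ and prove that exact averaging with high probability needs at least $\Phi_{s+b}/60$ slots, even with packets of unlimited length. For fixed channel parameters, a known topology, and $s$ at least a constant multiple of $L+\log n$, we show that $O((\Phi_{s+b}+\log n)\log n)$ slots suffice. On large stars with long initial values, when feedback is the bottleneck and memory is small in comparison, we find the exact constant. Each source costs $\log_2(1/(1-\delta))$ feedback bits, where $\delta$ is the HARQ drop probability.

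## 1. Introduction

In average consensus, the nodes of a network compute the mean of their initial values by local communication. On directed graphs, a standard method is push-sum, or ratio consensus [2], in which nodes pass portions of a conserved mass to their out-neighbors. With reliable links, each node needs two registers, whatever its degree.

Packet losses remove this economy, since every portion must be counted exactly once. The running-sum method of Hadjicostis, Vaidya and Domínguez-García [3] achieves this with two extra registers per incoming link. Makridis, Hadjicostis and Charalambous [1] instead acknowledge each packet and return dropped mass to its sender. They prove that their algorithm, HARQ-RC, converges almost surely and at a geometric rate in expectation. A quantized finite-time variant appears in [4]. In these methods, a receiver's memory or feedback grows linearly with its in-degree. A footnote in [1] suggests a cheaper alternative, in which one collective ACK/NACK covers everything received in a slot.

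Existing lower bounds constrain other resources. Ayaso, Shah and Dahleh [5] and Xu and Raginsky [6] bound computation time through the information that the links can carry. Kuhn and Oshman [7] study short messages on unknown digraphs, and Chen et al. [8] study the communication needed for sums under crash failures. Duplicate-insensitive sketches [9] avoid per-link records, but give approximate answers. Kalør, Kotaba and Popovski [10] bound the length of a joint acknowledgment for many users. Their task is to describe the decoded set, which an averaging algorithm need not do.

We ask whether the per-link cost in [1], [3] can be removed, and at what price in time. In the model of Section 2, our contributions are as follows.

- **A lower bound for all algorithms.** Averaging in $T$ slots forces a family of load-balancing problems on the digraph to have solutions of load $O((s+b)T)$ (Theorem 1). On a star with fixed channel parameters, one collective acknowledgment bit and polylogarithmic memory therefore require $n/\mathrm{polylog}(n)$ slots. With individual acknowledgments, $O(\log n)$ slots suffice.
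- **A characterization on every strongly connected digraph.** Suppose the nodes know the network and can store a constant number of partial sums. For fixed channel parameters, the bound is then attained up to a factor $O(\log n)$ and an additive $O(\log^2 n)$ (Theorem 2). To this accuracy, memory and feedback matter only through their sum.
- **The exact feedback cost.** On large stars with $L\to\infty$ and $L+\log n\ll s\ll b\ll n/\log n$, the bound is asymptotically exact (Theorem 3).

The lower bound follows the direct-sum approach of information complexity [11]. Here it is applied to the channel erasures, together with an inequality that yields the sharp constant. The upper bound adapts the packing of disjoint forks that Elkin and Kortsarz [12] used for directed telephone broadcast; see also [13]. Theorem 3 uses the familiar covering idea of naming one acceptable entry of a list, as in [14].

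Section 2 gives the model, and Section 3 defines the graph parameter and the algorithm. Section 4 states the main results, which Section 5 evaluates on specific networks. Section 6 concludes. The proofs of Theorems 1 and 3 are in the appendices.

## 2. Background

### 2.1 Notation

Logarithms are to base 2. We write $\mathrm{kl}(a\|\delta)$ for the relative entropy between Bernoulli laws with means $a$ and $\delta$, and set

$$c(\delta)\triangleq\log\frac1{1-\delta}.$$

### 2.2 Network and Channel Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes and diameter $D$. As in [1], link $e$ has an initial error probability $q_e$, the retransmission limit is $\bar\tau$, and the combining gain is $\lambda\in(0,1]$. We assume $0<q_e\le q_{\max}<1$.

In each slot, a link has packet positions $r=0,\dots,\bar\tau$, with position $r$ intended for an $r$th retransmission. Position $r$ is erased with probability $q_e\lambda^r$, independently over positions, links and slots. A packet repeated until its first success then has exactly the delay and drop distribution of [1]. The drop probability is

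$$\delta_e=q_e^{\bar\tau+1}\lambda^{\bar\tau(\bar\tau+1)/2}. \tag{1}$$

This is also the probability that all positions of the link are erased in a given slot.

The combining gain is thus free. A receiver that wants to remember a decoded packet, or the fact that it decoded one, must use the resources defined next.

### 2.3 Problem Setup

Node $v$ has a read-only initial value $x_v\in\{0,\dots,2^L-1\}$, where $L\ge1$. It also has a state $\sigma_v[k]\in\{0,1\}^s$, with $\sigma_v[0]$ fixed. Let $F[k]$ denote all feedback words sent in the network before slot $k$. In slot $k$ of an *$(s,b)$-algorithm*, node $v$ does the following.

1. **Transmits** packets of any length in the positions of its outgoing links. They are functions of $x_v$, $\sigma_v[k]$ and $F[k]$.
2. **Acknowledges** with an error-free word $f_v[k]\in\{0,1\}^b$. This word is a function of $F[k]$ and of the erasure pattern $\omega_v[k]$ on its incoming links.
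3. **Updates** its state. The new state $\sigma_v[k+1]$ is a function of $x_v$, $\sigma_v[k]$, $F[k]$, $\omega_v[k]$ and the unerased incoming packets.

The estimate $z_v[T]$ is a function of $x_v$, $\sigma_v[T]$ and $F[T]$. All these functions may depend on $v$, $k$, the digraph, the channel parameters and a shared random seed. Computation within a slot is unrestricted. The history $F[k]$ is available to all nodes and is not charged to memory.

The algorithm *averages in $T$ slots with error $\epsilon$* if, for every input, with probability at least $1-\epsilon$ all estimates $z_v[T]$ equal $\bar x=\frac1n\sum_v x_v$. Let $T^\star(s,b)$ be the least such $T$ over all $(s,b)$-algorithms, for $\epsilon=1/(100n)$.

**Remark 1.** An estimate at distance less than $1/(2n)$ from $\bar x$ can be rounded to $\bar x$. Our lower bounds therefore also apply to the time that an asymptotic algorithm needs to reach this accuracy.

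**Remark 2.** Step 2 formalizes the premise of [1] that the feedback channel carries no data. Without this restriction, every link would have a reliable reverse link, and the nodes could average over those links instead.

### 2.4 Existing Algorithms

Let $d^-$ be the largest in-degree, and suppose registers have $w$ bits. Running sums use $b=0$ and $s=O(d^-w)$. HARQ-RC uses $s=O((\bar\tau+1)w)$ and $b\le(\bar\tau+1)d^-$. It fits the timing above if returned mass is added at the start of the next slot, which changes no transmitted packet. Its collective variant, with one signal per receiving node, has $b=1$.

## 3. Average Consensus via Group Acknowledgments

Throughout, $C$ denotes a sufficiently large constant that depends only on $q_{\max}$ and may change between occurrences.

### 3.1 Separated Systems and Their Load

Fix an integer $R\ge D$ and disjoint nonempty sets $\mathcal H,\mathcal I\subset\mathcal V$, called *hubs* and *sources*. The *cluster* $\mathcal K_i$ of source $i$ consists of the nodes reachable from $i$ by a directed path of length at most $R$ that avoids $\mathcal H$. The system $(\mathcal H,\mathcal I)$ is *$R$-separated* if its clusters are pairwise disjoint.

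The *bundle* $\mathcal E_{ih}$ is the set of links from $\mathcal K_i$ to hub $h$. A nonempty bundle has drop probability and cost

$$\delta_{ih}\triangleq\prod_{e\in\mathcal E_{ih}}\delta_e,\qquad c_{ih}\triangleq c(\delta_{ih})\le c(q_{\max}).$$

Every source has a nonempty bundle, because $R\ge D$. The *load* of the system is

$$\min_a\ \max_{h\in\mathcal H}\ \sum_{i\in\mathcal I}a_{ih}c_{ih}. \tag{2}$$

Here the variables $a_{ih}\ge0$ are indexed by the nonempty bundles, and $\sum_h a_{ih}=1$ for every $i$.

Let $\Lambda(R)$ be the largest load of an $R$-separated system. Increasing $R$ makes separation harder and bundles larger, so $\Lambda$ is nonincreasing. For $B>0$, define

$$\Phi_B\triangleq\min\{R\in\mathbb Z:\ R\ge D,\ \Lambda(R)\le BR\}. \tag{3}$$

### 3.2 Relaying and Collecting

Divide time into *frames* of $\bar\tau+1$ slots. A sender starts a new copy of the same packet in every slot of a frame, and retransmits each copy until the frame ends. In the last slot, all positions carry this packet. Receivers listen only in that slot. A frame thus gives one use of an erasure link with drop probability $\delta_e$, using only legitimate HARQ retransmissions.

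All values below are sums of distinct initial values, so they fit in $L+\lceil\log n\rceil$ bits.

**Lemma 1 (Relaying).** On a tree in $\mathcal G$ of depth at most $R$, each of the following takes $C(R+\log n)$ frames and no feedback, except with probability $n^{-20}$:

- (a) sending the root's value to all nodes of an out-tree;
- (b) adding the values of an in-tree at its root.

A node needs a constant number of registers and, in (b), one bit per child.

*Proof.* In (a), a node transmits repeatedly once it has the value. In (b), it adds each child's subtotal on first reception, marks that child, and transmits repeatedly once all children are marked.

The time at which a link starts transmitting depends only on links upstream of it. Hence the waiting times from start to first success are independent geometric variables, with success probabilities at least $1-q_{\max}$. The completion time is the largest sum of waiting times along one of at most $n$ paths, each of length at most $R$. A Chernoff bound and a union bound finish the proof. ∎

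**Lemma 2 (Collecting).** Consider disjoint nonempty bundles entering a node $h$, with total cost at most $\Lambda$. Suppose that the senders within each bundle hold a common value. If $s\ge C(L+\log n)$, then $h$ can add these values, one per bundle, in

$$C\Big(\frac{\Lambda}{s+b}+\log n\Big)$$

frames, except with probability $n^{-20}$.

*Proof.* Form groups of bundles greedily, closing a group as soon as its cost reaches 1. There are $N\le\min\{n,\Lambda+1\}$ groups, each of cost at most $1+c(q_{\max})$.

Call a group *complete* in a frame if each of its bundles delivers a packet. A group of cost $y$ is complete with probability $2^{-y}\ge p\triangleq(1-q_{\max})/2$, independently over groups and frames. Node $h$ accepts only complete groups, adding all their values at once. It remains to accept each group exactly once.

*Case $b\ge s$.* In each frame, the first $b$ unaccepted groups are active, or all of them if fewer remain. Node $h$ accepts the complete active groups and sends one feedback bit per active group. The feedback history then identifies the unaccepted groups.

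While at least $b$ groups remain, each frame makes $b$ trials with success probability at least $p$. By a Chernoff bound, fewer than $b$ remain after $C(N/b+\log n)$ frames. Another $C\log n$ frames accept the rest. Each stage fails with probability at most $n^{-21}$.

*Case $s>b$.* No feedback is used. Put

$$m=\lfloor s/2\rfloor,\qquad w=\Big\lfloor\tfrac14\big(1-\sqrt{1-p}\big)\,m\ln2\Big\rfloor.$$

Admit $w$ new groups in each frame, and accept a group the first time it is complete from its admission onward. Let $O_t$ be the set of admitted but unaccepted groups after frame $t$. Its law $\pi_t$ is a product law, known in advance. A group that has had $a$ trials belongs to $O_t$ with probability at most $(1-p)^a$. Therefore

$$\sum_O\sqrt{\pi_t(O)}\le\prod_{a\ge1}\big(1+(1-p)^{a/2}\big)^w\le2^{m/4}.$$

At most $2^m$ sets have $\pi_t(O)\ge2^{-m}$. The other sets have total probability at most $2^{-m/2}2^{m/4}=2^{-m/4}$. Node $h$ stores the $m$-bit index of $O_t$ among the former sets, and fails if $O_t$ is not one of them.

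After $\lceil N/w\rceil+C\log n$ frames, all groups are accepted except with probability $n^{-21}$. There are $O(n)$ frames, so the probability of a storage failure is also at most $n^{-21}$ when $s\ge C\log n$. The remaining half of the memory holds the accumulated sum. ∎

### 3.3 The Averaging Algorithm

Set $R=\Phi_{s+b}$. The algorithm maintains a set $\mathcal S$ of *terminals*, whose values add up to $\sum_v x_v$. A *fork* is the union of two directed paths, each of length between $0$ and $R$, from two distinct terminals to a common node, its *apex*.

We use the rounding theorem of Lenstra, Shmoys and Tardos [15]. It states that a fractional assignment of jobs to machines with loads at most $\Lambda$, in which every permitted job–machine pair costs at most $c$, can be rounded to an integral assignment with loads at most $\Lambda+c$.

**Algorithm 1.** Start with $\mathcal S=\mathcal V$. While $|\mathcal S|\ge2$, run the following phase.

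1. **Pack forks.** Choose a maximal family of node-disjoint forks. Let $\mathcal H$ be the set of their nodes, and let $\mathcal I=\mathcal S\setminus\mathcal H$.
2. **Assign sources.** If $\mathcal I$ is nonempty, solve (2) and round the solution, so that each source is assigned to one hub.
3. **Spread.** Each source sends its value throughout its cluster along a shortest-path tree.
4. **Collect.** Each hub adds the values of its assigned sources, together with its own value if it is a terminal.
5. **Merge.** Each fork adds the totals of its hubs at its apex. The apexes become the new terminals.

The last terminal sends its value to all nodes, which divide it by $n$. Steps 1 and 2 are computed in advance, and the other steps run for fixed numbers of frames.

**Proposition 1.** If $s\ge C(L+\log n)$, Algorithm 1 is an $(s,b)$-algorithm that averages with error at most $1/(100n)$ in $C(\Phi_{s+b}+\log n)\log n$ frames.

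*Proof.* Since $R\ge D$, each phase has at least one fork. If the clusters of two sources met, there would be a fork avoiding $\mathcal H$, contrary to maximality. Thus $(\mathcal H,\mathcal I)$ is $R$-separated whenever $\mathcal I$ is nonempty. By (3), its load is at most $(s+b)R$. After rounding, each hub has load at most $(s+b)R+c(q_{\max})$.

The clusters are disjoint, so Lemma 1(a) performs Step 3 for all sources in parallel. Lemma 2 performs Step 4 for all hubs in parallel. Each fork has a spanning in-tree rooted at its apex, of depth at most $R$, in which every node has at most two children. Lemma 1(b) therefore performs Step 5 within the memory limit.

A phase takes $C(R+\log n)$ frames and counts each terminal's value once. Every fork contains at least two terminals, so $|\mathcal S|$ at least halves, and there are at most $\log n$ phases. The final broadcast is another use of Lemma 1(a). The lemmas are used at most $3n^2$ times in all, and $3n^{-18}\le1/(100n)$. ∎

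## 4. Consensus-Time Analysis

### 4.1 Lower Bound

Algorithm 1 assigns each source to one hub. A general algorithm may split, code or repeat values arbitrarily. The next theorem shows that it must still pay for a fractional assignment.

**Theorem 1.** If an $(s,b)$-algorithm averages in $T$ slots with error $\epsilon<1/2$, then $T\ge D$ and

$$(s+b)\,T\ \ge\ \kappa(L,\epsilon)\,\Lambda(T). \tag{4}$$

The factor $\kappa$ depends only on $L$ and $\epsilon$. It is at least $1/60$ whenever $\epsilon\le1/100$, and it tends to 1 as $L\to\infty$ and $\epsilon\to0$.

The proof is in Appendix A. To learn $x_i$, the hubs must behave differently from how they would if the bundles of source $i$ were always erased. Their states and feedback words therefore record information about those erasures. Different bundles are erased independently, so these amounts of information add up at each hub. After normalization, they form a feasible point of (2).

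### 4.2 Main Characterization Result

**Theorem 2.** There is a constant $C$, depending only on $q_{\max}$, such that for every strongly connected digraph, every $b\ge0$ and every $s\ge C(L+\log n)$,

$$\frac{\Phi_{s+b}}{60}\ \le\ T^\star(s,b)\ \le\ C(\bar\tau+1)\,(\Phi_{s+b}+\log n)\log n.$$

*Proof.* The upper bound is Proposition 1. For $T=T^\star(s,b)$, Theorem 1 gives $60T\ge D$ and

$$\Lambda(60T)\le\Lambda(T)\le(s+b)\,60T.$$

Hence $\Phi_{s+b}\le60T$ by (3). ∎

**Remark 3.** Applying Theorem 2 does not require examining all separated systems. For a trial value $R\ge D$, Algorithm 1 meets at most $\log n$ of them. Each is found by breadth-first searches and evaluated by a linear program. If all have load at most $(s+b)R$, we obtain a schedule of $C(R+\log n)\log n$ frames. Otherwise, one of them certifies that $\Phi_{s+b}>R$.

### 4.3 Exact Feedback Cost

A *star* has one center joined in both directions to $d=n-1$ leaves. It shows that the limiting factor 1 in (4) cannot be improved.

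**Theorem 3.** Consider stars with $q_e=q$ on all links and with $q,\lambda,\bar\tau$ fixed. Let $\delta$ be given by (1). Suppose that $d\to\infty$, $L\to\infty$, $C(L+\log n)\le s=o(b)$, and $b=o(d/\log d)$. Then

$$T^\star(s,b)=(1+o(1))\,\frac db\,\log\frac1{1-\delta}.$$

The proof is in Appendix B.

## 5. Evaluation on Star and Clustered Networks

### 5.1 Consensus Time vs. Retransmission Limit

**Corollary 1.** Let $\mathcal G$ consist of $m$ disjoint complete digraphs on $\mu$ nodes each, and a center joined in both directions to all other nodes. Let every link have drop probability $\delta$, and let $s\ge C(L+\log n)$. Then

$$\frac{m\delta^\mu}{60(s+b)}\ \le\ T^\star(s,b)\ \le\ C(\bar\tau+1)\Big(\frac{m\delta^\mu}{s+b}+\log n\Big).$$

*Proof.* Take the center as the only hub, and take one source in each complete digraph. This system is $R$-separated for every $R\ge D$. Its load $m\,c(\delta^\mu)$ lies between $m\delta^\mu$ and $Cm\delta^\mu$. Theorem 1 gives the lower bound.

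For the upper bound, add the values in each cluster along a binary tree and spread the result within the cluster (Lemma 1). Then collect at the center (Lemma 2) and broadcast. ∎

On a star ($\mu=1$) with fixed channel parameters, any algorithm with $b=1$ needs $\Omega(n/s)$ slots. This covers every finite-precision implementation of HARQ-RC with one collective signal per node. With $b=n$, Corollary 1 gives $O(\log n)$ slots.

Retransmissions can close this gap, but only if their limit grows with $n$. On the star, fix $q$ and $\lambda$, and suppose that $s\ge C(L+\log n)$, $s+b=n^{o(1)}$ and $\bar\tau=O(\log n)$. By Corollary 1, $T^\star=n^{o(1)}$ holds exactly when $\delta\le n^{-1+o(1)}$. By (1), this means

$$\bar\tau\ \ge\ (1-o(1))\times\begin{cases}\log n/\log(1/q),&\lambda=1\ \text{(ARQ)},\\[2pt] \sqrt{2\log n/\log(1/\lambda)},&\lambda<1\ \text{(HARQ)}.\end{cases}$$

### 5.2 Feedback Bits per Source

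Acknowledging a leaf once per slot until it is heard costs $1/(1-\delta)$ bits on average. Lossless compression of these bits reduces the cost to $H_2(\delta)/(1-\delta)$, where $H_2$ is the binary entropy. The table compares both with the optimum in Theorem 3.

| $\delta$ | Individual ACKs | Compressed ACKs | Optimum $c(\delta)$ |
|---|---|---|---|
| 0.1 | 1.11 | 0.52 | 0.15 |
| 0.5 | 2 | 2 | 1 |
| 0.9 | 10 | 4.69 | 3.32 |

The scheme that attains the optimum discards most correctly decoded packets. It accepts only a subset that is cheap to describe.

## 6. Conclusions and Future Directions

### 6.1 Conclusions

With independent packet errors and feedback that carries no data, the per-link cost of HARQ-RC and of running sums cannot in general be removed without losing time. It can be moved between feedback and memory, shared among receivers, or reduced by retransmissions and parallel links. For fixed channel parameters and enough memory for a few partial sums, $\Phi_{s+b}$ captures all these options up to logarithmic factors.

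### 6.2 Future Directions

Theorem 2 leaves a logarithmic gap, and we do not know a parameter that determines $T^\star$ up to constants. Algorithm 1 also uses the topology and the channel parameters, which HARQ-RC does not need. Whether local knowledge suffices to achieve the same time remains open.

## Appendix A. Proof of Theorem 1

For a fixed seed and fixed erasures, the feedback words do not depend on the inputs. Hence $z_v[T]$ does not depend on $x_u$ if the distance from $u$ to $v$ exceeds $T$. Two inputs that differ only at $u$ have different averages, so one of them would have error at least $1/2$. This proves $T\ge D$. The rest of the appendix proves (4).

### A.1 An Elementary Inequality

For $\alpha\in(0,1)$, let $\varphi_\alpha(\rho)\triangleq1-\rho^\alpha+\alpha(\rho-1)$. By concavity of $\rho^\alpha$, this function is nonnegative for $\rho\ge0$.

**Lemma 3.** For $\alpha,\delta\in(0,1)$ and $0\le\rho\le1/\delta$,

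$$\varphi_\alpha(\rho)\le(1-\alpha)\,\frac{\mathrm{kl}(\delta\rho\|\delta)}{c(\delta)}.$$

*Proof.* Let

$$g(\rho)=\frac{\mathrm{kl}(\delta\rho\|\delta)}{c(\delta)}-\frac{\varphi_\alpha(\rho)}{1-\alpha}.$$

Then $g$ is continuous on $[0,1/\delta]$, and $g(0)=g(1)=g'(1)=0$. Moreover,

$$\rho^{2-\alpha}g''(\rho)=\frac{\delta\rho^{1-\alpha}}{(1-\delta\rho)\,c(\delta)\ln2}-\alpha$$

increases strictly from $-\alpha$ to $+\infty$. So there is a $\rho_0$ such that $g$ is strictly concave on $[0,\rho_0]$ and convex on $[\rho_0,1/\delta]$.

If $\rho_0\ge1$, strict concavity and $g(1)=g'(1)=0$ would give $g(0)<0$. Thus $\rho_0<1$. Convexity now gives $g\ge0$ on $[\rho_0,1/\delta]$. Concavity, with $g(0)=0$ and $g(\rho_0)\ge0$, gives $g\ge0$ on $[0,\rho_0]$. ∎

### A.2 The Hub Transcript

Fix a $T$-separated system $(\mathcal H,\mathcal I)$. Let the inputs $X_v$ be independent and uniform. Let $W$ consist of the seed and all erasure patterns at nodes outside $\mathcal H$.

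For $h\in\mathcal H$ and $0\le k<T$, the *message* of $h$ in slot $k$ is the pair $(f_h[k],\sigma_h[k+1])$. It has $s+b$ bits. List the messages by slot, and by hub within each slot, as $M_1,\dots,M_J$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $X,W,M_1,\dots,M_j$.

Suppose we are given $W$, an input vector $x$, and arbitrary values for the hub messages before slot $k$. We can then run the rules of all nodes outside $\mathcal H$, reading hub states and hub feedback from the messages. This determines $F[k]$ and every packet sent in slot $k$. The reconstruction has two properties.

- **(P1)** $F[k]$ does not depend on $x$. This follows by induction from the feedback rule.
- **(P2)** For $i\in\mathcal I$, a packet sent by $v$ in slot $k$ can depend on $x_i$ only if $v$ is reachable from $i$ in at most $k$ steps avoiding $\mathcal H$. Indeed, by (P1), the packets of hubs do not depend on $x_i$. Among the other nodes, dependence advances by at most one link per slot.

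Thus, among the packets entering $h$ before time $T$, only those on $\mathcal E_{ih}$ can depend on $x_i$.

Let index $j$ correspond to hub $h$ and slot $k$. Given $\mathcal F_{j-1}$, the message $M_j$ is a function of $\omega_h[k]$, and $\omega_h[k]$ is independent of $\mathcal F_{j-1}$. Let $Y_{ij}$ indicate that all positions of $\mathcal E_{ih}$ are erased in slot $k$. For an empty bundle, set $Y_{ij}=1$ and $\delta_{ih}=1$. Define

$$u_j(m)=\mathbb P(M_j=m\mid\mathcal F_{j-1}),\qquad u_j^i(m)=\mathbb P(M_j=m\mid\mathcal F_{j-1},\,Y_{ij}=1).$$

The reconstruction defines these kernels for all inputs and all message histories. By (P1) and (P2), *the kernel $u_j^i$ does not depend on $x_i$*.

Put $\rho_{ij}=u_j^i(M_j)/u_j(M_j)$. Since $u_j\ge\delta_{ih}u_j^i$, the support of $u_j^i$ lies in that of $u_j$. This fact and Bayes' rule give

$$\mathbb E\{\rho_{ij}\mid\mathcal F_{j-1}\}=1,\qquad \mathbb P(Y_{ij}=1\mid\mathcal F_j)=\delta_{ih}\rho_{ij}. \tag{5}$$

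For an empty bundle, $\rho_{ij}=1$.

### A.3 Information Available at a Hub

For a nonempty bundle, define

$$I_{ih}\triangleq\sum_j I(Y_{ij};M_j\mid\mathcal F_{j-1})=\sum_j\mathbb E\{\mathrm{kl}(\delta_{ih}\rho_{ij}\|\delta_{ih})\}.$$

The sums run over the $T$ messages of $h$, and the equality follows from (5).

The clusters are disjoint, so the bundles entering $h$ are disjoint. The indicators $(Y_{ij})_{i\in\mathcal I}$ are therefore independent given $\mathcal F_{j-1}$. It follows that

$$\sum_i I(Y_{ij};M_j\mid\mathcal F_{j-1})\le I\big((Y_{ij})_i;M_j\mid\mathcal F_{j-1}\big)\le s+b.$$

Summing over the messages of $h$ gives

$$\sum_i I_{ih}\le(s+b)T\qquad\text{for every }h\in\mathcal H. \tag{6}$$

### A.4 Information Required by a Source

Fix $i\in\mathcal I$, and let $Z_j=\prod_{l\le j}\rho_{il}$, with $Z_0=1$. By (5), this is a nonnegative martingale.

Let $\mathbb Q$ be the law of $(X,W,M)$ with density $Z_J$ relative to $\mathbb P$. Under $\mathbb Q$, the pair $(X,W)$ has its original law and each $M_j$ is drawn from $u_j^i$. These kernels do not depend on $x_i$. Hence, under $\mathbb Q$, the input $X_i$ is uniform and jointly independent of $W$, $M$ and the other inputs.

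Fix a hub, and let $A$ be the event that its estimate at time $T$ is correct. By (P1), that estimate is a function of $W$, $M$ and the hub's own input. Given these and all other inputs except $X_i$, at most one value of $X_i$ makes it correct. So $\mathbb Q(A)\le2^{-L}$, while $\mathbb P(A^c)\le\epsilon$. For $\alpha\in(0,1)$, Hölder's inequality on $A$ and on $A^c$ gives

$$\mathbb E\{Z_J^\alpha\}\le\mathbb Q(A)^\alpha+\mathbb P(A^c)^{1-\alpha}\le2^{-\alpha L}+\epsilon^{1-\alpha}.$$

Fix $\theta\ge1$. Let $\nu$ be the first $j$ with $Z_j>\theta$, or $\infty$ if there is none. On $\{\nu\le J\}$ we have $Z_\nu^\alpha\le\theta^{\alpha-1}Z_\nu$. Since $\mathbb E\{Z_{\nu\wedge J}\}=1$, we obtain

$$\mathbb E\{Z_{\nu\wedge J}^\alpha\}\le\theta^{\alpha-1}+2^{-\alpha L}+\epsilon^{1-\alpha}. \tag{7}$$

On the other hand, $\{\nu\ge j\}$ belongs to $\mathcal F_{j-1}$, and $Z_{j-1}\le\theta$ on this event. Telescoping, and then using (5) and Lemma 3, gives

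$$\begin{aligned}1-\mathbb E\{Z_{\nu\wedge J}^\alpha\}&=\sum_{j=1}^J\mathbb E\big\{\mathbf 1_{\{\nu\ge j\}}Z_{j-1}^\alpha(1-\rho_{ij}^\alpha)\big\}\\&=\sum_{j=1}^J\mathbb E\big\{\mathbf 1_{\{\nu\ge j\}}Z_{j-1}^\alpha\,\varphi_\alpha(\rho_{ij})\big\}\\&\le(1-\alpha)\theta^\alpha\sum_h\frac{I_{ih}}{c_{ih}}.\end{aligned}$$

The last sum is over nonempty bundles, since empty ones contribute $\varphi_\alpha(1)=0$. Combining this with (7) yields

$$S_i\triangleq\sum_h\frac{I_{ih}}{c_{ih}}\ \ge\ \kappa(L,\epsilon)\triangleq\sup_{0<\alpha<1,\ \theta\ge1}\frac{1-\theta^{\alpha-1}-2^{-\alpha L}-\epsilon^{1-\alpha}}{(1-\alpha)\theta^\alpha}. \tag{8}$$

### A.5 The Fractional Assignment

If $\kappa\le0$, then (4) is trivial. Otherwise, set $a_{ih}=I_{ih}/(c_{ih}S_i)$. This is feasible for (2). By (6) and (8), every hub satisfies

$$\sum_i a_{ih}c_{ih}=\sum_i\frac{I_{ih}}{S_i}\le\frac{(s+b)T}{\kappa}.$$

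The separated system was arbitrary, so (4) follows.

For $\epsilon\le1/100$, take $\alpha=1/2$ and $\theta=100$ in (8). This gives $\kappa\ge(0.8-2^{-1/2})/5>1/60$.

For the limit, take $\alpha=L^{-1/2}$ and $\theta=L$. The resulting quotient tends to 1 as $L\to\infty$ and $\epsilon\to0$. Finally, $\kappa\le1$, because the maximum of $(\theta^{-\alpha}-\theta^{-1})/(1-\alpha)$ over $\theta\ge1$ is $\alpha^{\alpha/(1-\alpha)}\le1$. ∎

## Appendix B. Proof of Theorem 3

Write $c=c(\delta)$.

*Lower bound.* Take the center as the hub and the leaves as the sources. This system is separated at every radius and has load $dc$. Theorem 1 gives $(s+b)T^\star\ge(1-o(1))dc$, and $s=o(b)$.

*Upper bound.* Every leaf starts a copy of its value in every slot, and retransmits each copy $\bar\tau$ times. From slot $\bar\tau$ onward, the center hears each leaf with probability $1-\delta=2^{-c}$, independently over leaves and slots.

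Fix $\eta\in(0,1/4)$. Choose a constant integer $\ell$ so large that

$$r\triangleq\Big\lfloor\frac{(1-\eta)\ell}{c}\Big\rfloor\ge\frac{(1-2\eta)\ell}{c}\qquad\text{and}\qquad\big(1-2^{-(1-\eta)\ell}\big)^{2^\ell-1}\le\eta.$$

Partition the leaves into $N=\lceil d/r\rceil$ groups of size at most $r$. In each slot, a group is complete with probability at least $2^{-(1-\eta)\ell}$.

Let $g=\lfloor b/\ell\rfloor$. While at least $g(2^\ell-1)$ groups are unaccepted, arrange the first $g(2^\ell-1)$ of them in $g$ lists of length $2^\ell-1$. For each list, the center sends $\ell$ bits that name its first complete group or report that there is none. It adds the values of the named groups. The feedback depends only on erasures and earlier feedback, and the history determines the next lists.

Given the past, the lists succeed independently, each with probability at least $1-\eta$. Run this stage for

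$$K=\Big\lceil\frac{N}{(1-2\eta)g}\Big\rceil\le(1+o(1))\,\frac{dc}{(1-2\eta)^2\,b}$$

slots. If the stage has not ended by then, its $Kg$ trials had fewer than $N\le(1-2\eta)Kg$ successes. By Hoeffding's inequality, this has probability at most $e^{-2\eta^2Kg}=e^{-\Omega(d)}$.

At most $g2^\ell=O(b)$ groups then remain, each complete with probability at least $2^{-\ell}$ per slot. The procedure in the first case of Lemma 2 accepts them in $O(\log d)$ slots. The center broadcasts the sum in another $O(\log d)$ slots. The total failure probability is below $1/(100n)$ for large $d$.

Since $\log d=o(d/b)$, the total time is at most $(1+o(1))\,dc/((1-2\eta)^2b)$. Letting $\eta\to0$ completes the proof. ∎
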